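\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\negl}{N^{-\omega(1)}}

\title{The Exact Optimal Risk of Community Detection\\ on Multilayer Networks with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Wang and Li proved that two spectral methods are consistent under the multilayer stochastic blockmodel with covariates, with an error bound that decays polynomially in the signal-to-noise ratio. We determine the optimal mis-clustering rate in this model to within a factor $1+o(1)$, at each individual parameter value, and attain it in polynomial time without knowing the parameters. The layers and the covariates may both outnumber the nodes, so that the parameters need not be estimable.

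The optimal rate is the Bayes error for a single node after every parameter has been replaced by its posterior mean under the empirical distribution of the parameters. No estimator that treats the layers symmetrically and the covariates symmetrically does better. The algorithm needs a signal-to-noise ratio only slightly above $(\log\log N)^2$. Above $\log N$, where the earlier bound begins to vanish, it recovers every label.
\end{abstract}

\section{Introduction}\label{sec:intro}

A population is often observed through several networks and a table of node attributes. With $N$ nodes, the data are adjacency matrices $W(1),\dots,W(L)$ and an $N\times R$ covariate matrix $Y$. The task is to recover the $K$ communities that they share.

Zhao, Wang and Li \cite{ZWL} study this task under the multilayer stochastic blockmodel with covariates (MSBM-C). Extending \cite{BVR}, they add a covariate Gram matrix to an aggregated Laplacian and cluster its eigenvectors. Their method SCANC aggregates the layers before squaring, and SCALC aggregates afterwards. Their main theorem bounds the mis-clustering rate by $\log N$ divided by a signal-to-noise ratio.

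Sharper results exist in related models. Optimal rates of the form $\exp\{-(1+o(1))I\}$ are known for one network \cite{ZZ,GMZZ}, for multilayer networks \cite{PC,CLM}, and for one network with Gaussian covariates \cite{AFW,BTB}. For one network, the factor in front of the exponential has also been studied \cite{ZL,Zhou}. Exact recovery with general node data is treated in \cite{ADJP}. For layers of mixed assortativity, \cite{LL} gives a spectral method and \cite{LZZ} gives evidence of a computational barrier. Weak recovery with both layers and covariates is studied in \cite{MN,GHL}.

The sharp rates above either concern parameters that can be estimated accurately or, as in \cite{Ndaoud,AFW}, take the worst case over covariate means of a given length. We ask for the best risk at a \emph{given} parameter value when $L$ and $R$ may exceed $N$, and we ask for the risk itself and not only its logarithm.

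We define an explicit benchmark $\cE^*$, of order $e^{-I}/\sqrt I$, and prove three results. Theorem~\ref{thm:init} gives an initial estimator with exponentially small error. Theorem~\ref{thm:upper} shows that a polynomial-time refinement has risk at most $(1+o(1))\cE^*$. Theorem~\ref{thm:lower} shows that $(1-o(1))\cE^*$ is a lower bound, even for estimators that know all the parameters up to the order of the layers and of the covariates. Both risk bounds hold up to an additive term smaller than every power of $1/N$. In the example of Section~\ref{sec:example}, the exponent of $\cE^*$ exceeds the worst-case exponent of \cite{Ndaoud} by an arbitrarily large factor.

Several ideas are borrowed. The benchmark follows compound decision theory \cite{Robbins,GR}, and empirical Bayes classifiers appear in \cite{GP,DZ}. Estimating a posterior mean by regression on held-out data is the idea of \cite{Aurora}. Leave-out refinement followed by label matching comes from \cite{GMZZ}. The initial step uses the relaxation of \cite{PW}, the Grothendieck argument of \cite{GV}, and a diagonal correction like that of \cite{Royer}. Permutation mixtures are compared with independent mixtures in \cite{HNW}; we prove the elementary comparison that we need.

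Section~\ref{sec:method} presents the algorithms and Section~\ref{sec:theory} the guarantees. Section~\ref{sec:example} evaluates the risk in a simplified model, and Section~\ref{sec:disc} discusses limitations. The proofs follow as supplementary material.

\subsection{Notations}
Write $[L]=\{1,\dots,L\}$ and $\ell=\log N$. For a vector, $|x|$ is the maximum norm and $\|x\|_2$ the Euclidean norm. The positive constants $c,C$ may change from line to line and depend only on $K$ and on the constant $\kappa$ below. A quantity is \emph{negligible}, written $\negl$, if it is $O(N^{-A})$ for every fixed $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Such bounds are uniform in all indices, so polynomially many of these events may be intersected. Finally, $\Err(\hat z)$ is the fraction of mis-clustered nodes, minimized over renamings of the communities.

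\section{Clustering by Adaptive Aggregation}\label{sec:method}

\subsection{Multilayer Networks with Covariates}
The entries of $Y$ lie in $[-J,J]$. We round them independently, setting $X_{ir}=1$ with probability $(1+Y_{ir}/J)/2$ and $X_{ir}=0$ otherwise. A \emph{view} $s$ is either a layer or a column of $X$; these are the two \emph{kinds} of view. Put $m_s=N^2$ for a layer and $m_s=N$ for a covariate.

A labeling of a set of nodes divides the entries of a view on those nodes into \emph{cells}. A covariate has one cell per community, and a layer has one per unordered pair of communities. The \emph{frequency vector} of the view lists the proportion of ones in each cell. The algorithms use $K$, $J$ and a fixed regularity bound $\kappa\ge2$.

\subsection{Initial Clustering on Aggregated Matrices}
The first algorithm combines the covariates, the summed layers and the squared layers. It then votes over independent batches of the data.

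\begin{algo}[input: a set of nodes and an integer $T$]\label{alg:init}\leavevmode
\begin{enumerate}
\item Split the nodes at random into thirds $\mathcal V_1,\mathcal V_2,\mathcal V_3$. Let $\hat\rho_l$ be the edge density of layer $l$ inside $\mathcal V_3$. Form three families of columns $x_j$, with rows $i\in\mathcal V_1\cup\mathcal V_2$:
\begin{itemize}
\item $(X_{ir})_i$ for $r\in[R]$, with $d_j=N$;
\item $(\sum_lW_{ik}(l))_i$ for $k\in\mathcal V_3$, with $d_j=N\sum_l\hat\rho_l$;
\item $(W_{ik}(l))_i$ for $k\in\mathcal V_3$ and $l\in[L]$, with $d_j=N\hat\rho_l$.
\end{itemize}
Within each family put $v=N^{-1}\sum_j\min(1,d_j)^2$ and $w_j=N/\{(1+d_j)(1+\sqrt v)\}$.
\item Perform $\lceil\ell^2\rceil$ independent rounds. In a round, send each covariate and each node of $\mathcal V_3$, with its columns, to one of $T$ batches uniformly at random. For each batch, put the rows in a random cyclic order, let $y_i=(\sqrt{w_j}\,x_{ij})_{j\in\text{batch}}$, and set
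\[
A_{ii'}=\langle y_i,y_{i'}\rangle-1\{i=i'\}\langle y_i-y_{i+1},y_i-y_{i+2}\rangle .
\]
Maximize $\langle A,Q\rangle$, to additive accuracy one, over
\[
Q\succeq0,\qquad 0\le Q_{ii'}\le4\kappa/N,\qquad Q\mathbf 1=\mathbf 1,\qquad\operatorname{tr}Q=K .
\]
Apply a constant-factor approximation of $k$-means to the rows of the solution.
\item Choose a labeling within $\Err$-distance $1/(100\kappa)$ of more than half of all these labelings. Match the others to it and take a plurality vote.
\item Repeat with $\mathcal V_2$ and $\mathcal V_3$ exchanged, and match the two results on $\mathcal V_1$.
\end{enumerate}
\end{algo}

\subsection{Data-Driven Aggregation}
Summing all the layers can cancel their signals, while fitting every view separately can overfit. The second algorithm sums only views that look alike. Put
\[
h=\exp\{-(\log\log N)^2/20\},\qquad V=\lceil h^{-3}\rceil .
\]
For each kind of view, a \emph{bin} is a set of frequency vectors $x$ on which all the integers $\lfloor\sqrt{m_sx_j}/h\rfloor$ are constant.

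\begin{algo}\label{alg:main}
Split the nodes at random into nearly equal folds $\cF_1,\dots,\cF_V$, indexed cyclically. For each $v$ do the following.
\begin{enumerate}
\item Run Algorithm~\ref{alg:init} outside $\cF_v$ with $T=\lceil(\log\log N)^2\rceil$. Call the labels $\tilde z$ and their proportions $\hat\pi$.
\item Using $\tilde z$, compute the frequency vector $\tilde\theta_s$ of every view on the \emph{training} nodes, those outside $\cF_v\cup\cF_{v+1}$. Place $s$ in the bin $\beta(s)$ that contains $\tilde\theta_s$.
\item For each occupied bin $\beta$, average the frequency vectors of its views on $\cF_{v+1}$. Clip the entries to $[\tilde\rho_\beta/(2\kappa),\min(2\kappa\tilde\rho_\beta,1-1/\kappa)]$, where $\tilde\rho_\beta$ is the overall proportion of ones in these views on the training nodes. Give the result, denoted $\check\theta_s$, to every view $s$ in the bin.
\item For $i\in\cF_v$ and $a\in[K]$, compute the log-likelihood, under $\check\theta$, $\tilde z$ and $z_i=a$, of the rounded covariates of $i$ and of its edge indicators to nodes outside $\cF_v$. Add $\log\hat\pi_a$ and an independent $\mathcal N(0,\ell^{-2})$ variable. Assign to $i$ the label with the largest score.
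\end{enumerate}
Match the names of the communities across folds by the largest overlap of their $\tilde z$ with that of the first fold.
\end{algo}

Both algorithms run in time polynomial in $N$, $L$ and $R$. If a step is undefined, its output is arbitrary.

\section{Theoretical Guarantee}\label{sec:theory}

\subsection{The Model and the Benchmark}
\begin{definition}[MSBM-C \cite{ZWL}]
Given $z\in[K]^N$, the variables $W_{ij}(l)$, $i<j$, and $Y_{ir}\in[-J,J]$ are all independent, with $W_{ij}(l)\sim\mathrm{Bernoulli}(B_{z_iz_j}(l))$ and $\E Y_{ir}=M_{z_ir}$.
\end{definition}

Each view has a vector $\theta_s$ of cell probabilities: $(B_{ab}(l))_{a\le b}$ for layer $l$, and $((1+M_{ar}/J)/2)_a$ for covariate $r$. Put $\rho_s=|\theta_s|$ and $\sigma_s=\sqrt{\rho_s/m_s}$. Let $\pi$ be the vector of community proportions and $n_a=\lfloor N\pi_a\rfloor$.

For an array $\vartheta=(\vartheta_s)$, let $P_a^\vartheta$ be the law of the data of one new node in community $a$. It consists of independent Bernoulli variables: one with mean $\vartheta_{s,a}$ for each covariate, and $n_k$ with mean $\vartheta_{s,ak}$ for each layer and each $k$. Define the Bayes error and the Hellinger transform
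\[
\cE(\vartheta)=1-\sum_y\max_a\pi_aP_a^\vartheta(y),\qquad
\cA_{ab}(\zeta;\vartheta)=\sum_yP_a^\vartheta(y)^{1-\zeta}P_b^\vartheta(y)^\zeta .
\]
Thus $\cE(\theta)$ is the error of an oracle that knows every parameter and every other label.

Now let $\hat\theta_s$ be the frequency vector of view $s$ in a correctly labeled sample with community sizes $n_1,\dots,n_K$, and let $N_j\asymp m_s$ be the size of cell $j$. With sums over the views of the same kind as $s$, put
\[
g(x)=\frac{\sum_{s'}\theta_{s'}\prod_j\theta_{s'j}^{N_jx_j}(1-\theta_{s'j})^{N_j(1-x_j)}}{\sum_{s'}\prod_j\theta_{s'j}^{N_jx_j}(1-\theta_{s'j})^{N_j(1-x_j)}},\qquad\bar\theta_s=g(\hat\theta_s).
\]
This is the posterior mean when the view is drawn uniformly from the actual list.

\begin{definition}
The benchmark risk and its exponent are
\[
\cE^*=\E\,\cE(\bar\theta),\qquad I_{ab}=\max_{0\le t\le1}\E\{-\log\cA_{ab}(t;\bar\theta)\},\qquad I=\min_{a\ne b}I_{ab}.
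\]
\end{definition}

The parameters may vary with $N$, while $K$ and $\kappa$ are fixed. We use the following conditions.
\begin{itemize}
\item[(A1)] $\min_a\pi_a\ge1/\kappa$, $L\le N^{2-1/\kappa}$ and $R\le N^\kappa$.
\item[(A2)] $\rho_s/\kappa\le\theta_{sj}\le1-1/\kappa$ and $m_s\rho_s\ge N^{1/\kappa}$ for all $s,j$. At most $N^{1-1/\kappa}$ layers have $\rho_s>N^{-1/\kappa}$.
\item[(A3)] $I\to\infty$ and $\max_{a\ne b}I_{ab}\le\ell^\kappa$.
\end{itemize}
There is no condition on assortativity or rank. The layers may have very different densities, with average degrees tending to zero.

\begin{proposition}\label{prop:order}
Under (A1)--(A3), $ce^{-I}/\sqrt I\le\cE^*\le Ce^{-I}/\sqrt I+\negl$. If also $L+R\le N^{1-1/\kappa}$, then $\cE^*=(1+o(1))\cE(\theta)+\negl$.
\end{proposition}

\subsection{Initial Clustering: Exponential Consistency}
Let $\Delta_{ab}(l)$ be the difference of rows $a$ and $b$ of $B(l)$, and put $\bar v=\sum_l\min(1,N\rho_l)^2$. Define
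\[
\Gamma_{ab}=\frac{\|M_a-M_b\|_2^2/J^2}{1+\sqrt{R/N}}+\frac{N\|\sum_l\Delta_{ab}(l)\|_2^2}{\sum_l\rho_l+1/N}+\frac1{1+\sqrt{\bar v}}\sum_l\frac{N\|\Delta_{ab}(l)\|_2^2}{\rho_l+1/N},
\]
with extremes $\Gamma_{\min}$ and $\Gamma_{\max}$ over $a\ne b$.

\begin{theorem}\label{thm:init}
Assume (A1) and (A2), and let the input of Algorithm~\ref{alg:init} contain at least $N/(2\kappa)$ nodes of each community. If $\log\log N\le T\le2\ell$, $\Gamma_{\min}/T\to\infty$ and $\Gamma_{\max}\le\sqrt N\,\Gamma_{\min}$, then w.o.p.\ the output has $\Err\le e^{-T}$. In particular, if $\Gamma_{\min}\gg\log N$, the choice $T=\lceil\ell\rceil+1$ recovers every label w.o.p.
\end{theorem}

\begin{remark}\label{rem:compare}
Assume (A1), (A2), community sizes of order $N$, and covariate variances bounded below, with $J$ fixed. Then the bound in Theorem 1 of \cite{ZWL} tends to zero only if $\Gamma_{\min}\gg\log N$. To see this, use their notation $\lambda_K,d,\tau,\alpha,\tilde w$. Their hypotheses give $\tilde w\ge cN^2(R+\ell)/L$ and $L(d+\tau)\ge\ell$, and make the diagonal covariate term smaller than the $K$th eigenvalue of the block part. Testing the block part on $e_a-e_b$ gives
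\[
\lambda_K\le Cx+C\alpha N\|M_a-M_b\|_2^2/L,\qquad x=\frac{N^2\|L^{-1}\sum_l\Delta_{ab}(l)\|_2^2}{(d+\tau)^2}\le C .
\]
Their bound vanishes only if $\lambda_K^2\gg(\ell/L)\{(d+\tau)^{-1}+\tilde w\alpha^2\}$. This forces $xL(d+\tau)\gg\ell$ or $\|M_a-M_b\|_2^4\gg\ell(R+\ell)$. The first makes the second term of $\Gamma_{ab}$ much larger than $\ell$, and the second does so for the first term. Hence, when $\Gamma_{\max}\le\sqrt N\,\Gamma_{\min}$, Theorem~\ref{thm:init} upgrades their consistency to exact recovery.
\end{remark}

\subsection{Adaptive Aggregation: Exact Risk and Optimality}
The refinement needs only a weak starting signal:
\begin{itemize}
\item[(A4)] $\Gamma_{\min}\gg(\log\log N)^2$ and $\Gamma_{\max}\le\sqrt N\,\Gamma_{\min}$.
\end{itemize}
We first compare $\check\theta$ with $\bar\theta$, and then turn that comparison into a risk bound.

Call a quantity \emph{small} if it is $O(h^c)$ for some $c>0$. Since $1/h$ exceeds every power of $\ell$, a small quantity stays small when multiplied by $\ell^C$. Since $1/h=N^{o(1)}$, the quantity $N^{-c}$ is small. Let $\partial\vartheta_s$ list all differences between two entries of $\vartheta_s$, and put
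\[
\|u\|^2=\frac1N\sum_s\frac{|u_s|^2}{\sigma_s^2}.
\]
An array is \emph{admissible} if the entries of each $\vartheta_s$ lie in $[\rho_s/C,\min(C\rho_s,1-1/C)]$. Two admissible arrays are \emph{close} if $\|\partial\vartheta-\partial\vartheta'\|$ is small and $|\vartheta_s-\vartheta_s'|\le C\ell\sigma_s+r_s$ for some $r$ with $\|r\|$ small.

\begin{proposition}\label{prop:close}
Under the hypotheses of Theorem~\ref{thm:upper}, for each fold there is a version of $\bar\theta$, independent of all observations involving that fold, such that $\check\theta$ and $\bar\theta$ are close w.o.p., after a renaming of the communities.
\end{proposition}

\begin{theorem}\label{thm:upper}
Assume (A1)--(A4). For every $z$ whose community sizes are within $\ell\sqrt N$ of $N\pi_a$, the output of Algorithm~\ref{alg:main} satisfies
\[
\E\Err(\hat z)\le(1+o(1))\,\cE^*+\negl .
\]
The same bound therefore holds when the $z_i$ are independent with law $\pi$.
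\end{theorem}

\begin{theorem}\label{thm:lower}
Assume (A1)--(A3). Let the $z_i$ be independent with law $\pi$, and let $Y_{ir}\in\{-J,J\}$. For every estimator $\hat z$, which may depend on $\pi$ and on the lists $(B(l))_l$ and $(M_{\cdot r})_r$, there is a reordering of the two lists under which
\[
\E\Err(\hat z)\ge(1-o(1))\,\cE^*-\negl .
\]
If $\hat z$ is invariant under reordering the layers and the covariates, the bound holds for every ordering.
\end{theorem}

SCANC and SCALC are invariant in this sense, for any tuning rule that ignores the ordering. So neither can beat Algorithm~\ref{alg:main} to first order at any parameter value covered by both theorems. By Proposition~\ref{prop:order}, the optimal expected number of mis-clustered nodes tends to zero exactly when $I+\frac12\log I-\log N\to\infty$.

\section{A Simplified Model}\label{sec:example}
Let $K=2$ and $\pi=(\frac12,\frac12)$. For uniformly bounded numbers $u_r$ and $w_l$, set
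\begin{gather*}
M_{1r}=-M_{2r}=Ju_r/\sqrt N,\qquad\lambda_l=w_l\sqrt{2/(N^2\rho)},\\
B_{11}(l)=B_{22}(l)=\rho(1+\lambda_l),\qquad B_{12}(l)=\rho(1-\lambda_l).
\end{gather*}
Suppose $N^{-2+c}\le\rho\le N^{-c}$ and $L+R\le N\ell^C$. No single $u_r$ or $w_l$ can then be estimated consistently from its own view. Let $F_u$ and $F_w$ be the empirical distributions of the two lists. For independent $U\sim F$ and $Z\sim\mathcal N(0,1)$, put $\mathcal J(F)=\E\{\E(U\mid U+Z)^2\}$. Let $\Phi$ be the normal distribution function.

\begin{corollary}\label{cor}
If $\mathcal I=\{R\,\mathcal J(F_u)+2L\,\mathcal J(F_w)\}/N\to\infty$, then
\[
\cE^*=(1+o(1))\,\Phi(-\sqrt{\mathcal I})+\negl .
\]
Algorithm~\ref{alg:main} attains this risk whenever $N^{-1}\sum_ru_r^2\gg(1+\sqrt{R/N})(\log\log N)^2$.
\end{corollary}

Let $\tau^2=\E U^2$. The oracle that knows the parameters has $\tau^2$ in place of $\mathcal J(F)$. Restricting to linear estimators of $U$ shows that $\mathcal J(F)\ge\tau^4/(1+\tau^2)$, and for the covariates this lower value gives the worst-case exponent of \cite{Ndaoud}. If $F$ has mass $\tau^2/(2A^2)$ at each of $\pm A$ and the rest at zero, thresholding at $A/2$ shows that $\mathcal J(F)\to\tau^2$ as $A\to\infty$. The exponent thus improves by a factor approaching $1+\tau^{-2}$.

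Next take $L\asymp R\asymp N\log N$, $|u_r|=1$, and $w_l=\pm1$ with each sign equally often. The layers contribute $o(1)$ to $\Gamma_{12}$, so they are useless for the initial step. The covariates contribute order $\sqrt{\log N}$, which is enough to start. After that, the layers add order $\log N$ to the exponent.

\section{Discussion}\label{sec:disc}
Grouping views by their estimated parameters, and summing within groups, gives the optimal risk to within a factor $1+o(1)$. The layers and covariates may be individually too weak to estimate.

Some questions remain open. Our algorithm needs (A4), whereas the lower bound does not, and \cite{LZZ} suggests that polynomial-time methods need some such condition. The lower bound concerns the expected error under two-point covariates, which are least favorable in a model that specifies only means and range. For other covariate laws, rounding may discard information. We keep $K$ fixed, and the exact risk is proved for polylogarithmic exponents. The tuning constants serve the asymptotic analysis, and we report no numerical experiments.

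\appendix
\section*{Supplementary material}

\section{Preliminaries and Proof of Proposition~\ref{prop:order}}
A node has of order $m_s/N=\rho_s/(N\sigma_s^2)$ observations in view $s$. By (A2), $\sigma_s/\rho_s=1/(m_s\sigma_s)\le N^{-1/(2\kappa)}$. For an admissible array put
\[
D_{ab}=\max_{0\le t\le 1}\{-\log\cA_{ab}(t)\},\qquad D=\min_{a\ne b}D_{ab},\qquad e_{ab}=\sum_y\min(\pi_aP_a,\pi_bP_b).
\]

\begin{lemma}\label{lem:known}
We have $-\log\cA_{ab}(t)\asymp t(1-t)D_{ab}$ and $\max_{a\ne b}D_{ab}\asymp\|\partial\vartheta\|^2$. If $D\to\infty$, then $e_{ab}\asymp e^{-D_{ab}}/\sqrt{D_{ab}}$ and $\cE(\vartheta)=(1+o(1))\sum_{a<b}e_{ab}$.
\end{lemma}

\begin{proof}
Represent a product Bernoulli law by its logits, with the Euclidean norm that gives weight $\rho_s$ to each observation of view $s$. Among admissible laws, KL divergence is comparable to squared distance. The tilted law $Q_t\propto P_a^{1-t}P_b^t$ moves along the segment from $P_a$ to $P_b$. The function $\log\cA_{ab}$ vanishes at $0$ and $1$. Its second derivative is the $Q_t$-variance of $\mathcal L=\log(P_b/P_a)$, which is comparable to the squared length of the segment. This proves the first two claims, and shows that the maximizer $t$ lies in $[t_0,1-t_0]$ for a constant $t_0>0$.

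Write $Q_{ab}$ for $Q_t$ at the maximizer. Under $Q_{ab}$, $\mathcal L$ is a centered sum of independent bounded variables with variance of order $D_{ab}$, and
\[
e_{ab}=e^{-D_{ab}}\,\E_{Q_{ab}}\min(\pi_ae^{-t\mathcal L},\pi_be^{(1-t)\mathcal L}).
\]
By the Berry--Esseen theorem, each unit interval has probability at most $C/\sqrt{D_{ab}}$, and a long enough fixed interval around zero has probability at least $c/\sqrt{D_{ab}}$. This gives the order of $e_{ab}$.

The difference $\sum_{a<b}e_{ab}-\cE$ is nonnegative and at most $C\sum\sum_y\min(P_a,P_b,P_k)$, summed over distinct triples. For one triple, the inner sum is at most $e^{-F}$, where $F$ is the maximum of $-\log\sum_yP_a^{t_a}P_b^{t_b}P_k^{t_k}$ over probability vectors $t$. It suffices to show $F\ge(1+c)D$.

Suppose $F\le(1+\delta)D$. By first-order optimality, the tilted law $Q$ at the maximizer has divergence at most $F$ from each of $P_a,P_b,P_k$. The identity
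\[
(1-t)\KL(Q\|P_a)+t\KL(Q\|P_b)=D_{ab}+\KL(Q\|Q_{ab})
\]
gives $\KL(Q\|Q_{ab})\le\delta D$, and likewise for the other two pairs. So the triangle $P_aP_bP_k$ has a point on each side, at distance at least $c\sqrt D$ from both ends of that side, and these points are within $C\sqrt{\delta D}$ of each other. All three angles are then at most $C\sqrt\delta$, which is impossible for a sufficiently small constant $\delta$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\vartheta,\vartheta'$ be close, with $\|\partial\vartheta\|\le\ell^C$. For $\vartheta'$, allow sizes $n_k'$ with $|n_k'/n_k-1|$ small. Then, for $t=\operatorname{Re}\zeta\in[0,1]$,
\[
|\cA_{ab}(\zeta;\vartheta')-\cA_{ab}(\zeta;\vartheta)|\le Ch^c(1+|\zeta|)^3\cA_{ab}(t;\vartheta).
\]
If $D\to\infty$, then $\cE(\vartheta')=(1+o(1))\cE(\vartheta)$.
\end{lemma}

\begin{proof}
The transform is a product of factors $\mathsf a_\zeta(p,q)=p^{1-\zeta}q^\zeta+(1-p)^{1-\zeta}(1-q)^\zeta$. With $p_x=p+x(q-p)$, Taylor's formula gives $\mathsf a_\zeta=1-(p-q)^2\mathsf w_\zeta$, where
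\begin{equation}\label{eq:taylor}
\mathsf w_\zeta=\zeta(1-\zeta)\int_0^1(1-x)\{p^{1-\zeta}p_x^{\zeta-2}+(1-p)^{1-\zeta}(1-p_x)^{\zeta-2}\}\,dx .
\end{equation}
In view $s$ we have $|\mathsf w_\zeta|\le C(1+|\zeta|)^2/\rho_s$ and $|\nabla\mathsf w_\zeta|\le C(1+|\zeta|)^3/\rho_s^2$. Since $|\partial\vartheta_s|\le C\rho_s$, the differences of corresponding factors sum to at most $C(1+|\zeta|)^3$ times
\[
\|\partial\vartheta-\partial\vartheta'\|\,(\|\partial\vartheta\|+\|\partial\vartheta'\|)+\ell N^{-1/(2\kappa)}\|\partial\vartheta\|^2+\|\partial\vartheta\|\,\|r\|,
\]
which is small. Factors present in only one product are compared with $1$ and also contribute a small amount.

We use the following telescoping bound. If $|f_j|\le\bar f_j$, $|f_j'|\le\bar f_j'$, $\bar f_j\ge c$ and $\sum_j|\bar f_j-\bar f_j'|\le1$, then
\begin{equation}\label{eq:tele}
\Big|\prod_jf_j-\prod_jf_j'\Big|\le C\prod_j\bar f_j\,\sum_j|f_j-f_j'| .
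\end{equation}
Taking for $\bar f_j,\bar f_j'$ the factors at $\zeta=t$ proves the first claim.

For $x,y>0$ and $\zeta=t+iu$ with $0<t<1$, a residue calculation gives
\begin{equation}\label{eq:inv}
\min(x,y)=\frac1{2\pi}\int_{\mathbb R}\frac{x^{1-\zeta}y^\zeta}{\zeta(1-\zeta)}\,du .
\end{equation}
Apply this at the maximizing $t$. The two transforms differ by at most $C\min(1,h^c|\zeta|^3)e^{-D_{ab}}$, so the two values of $e_{ab}$ differ by a small multiple of $e^{-D_{ab}}$. Lemma~\ref{lem:known} and $D_{ab}\le\ell^C$ finish the proof.
\end{proof}

The next two lemmas hold for any community sizes of order $N$, and for $g$ built from any sublist of views that contains $s$.

\begin{lemma}\label{lem:local}
Let $x$ have entries in $[0,\min(1,C\rho_s)]$, and put $r=|x-\theta_s|+\ell\sigma_s$. The views with $|\theta_{s'}-\theta_s|>C_1r$ have negligible total weight in $g(x)$, for a constant $C_1$. Hence $|g(x)-\theta_s|\le Cr$.
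\end{lemma}

\begin{proof}
The weight of $s'$ is proportional to $\exp\{-\sum_jN_j\operatorname{kl}(x_j,\theta_{s'j})\}$, and
\[
(\sqrt x-\sqrt p)^2\le\operatorname{kl}(x,p)\le(x-p)^2/\{p(1-p)\}.
\]
The sum is at most $Cr^2/\sigma_s^2$ for $s$. As $r\le C\rho_s$, it is at least $cC_1r^2/\sigma_s^2$ for the stated views. For large $C_1$, each of them has weight at most $e^{-\ell^2}$.
\end{proof}

By Bernstein's inequality, $|\hat\theta_s-\theta_s|\le\ell\sigma_s$ w.o.p., and therefore $|\bar\theta_s-\theta_s|\le C\ell\sigma_s$ w.o.p. In the region $|x-\theta_s|\le3\ell\sigma_s$, the logarithm of the ratio of consecutive binomial probabilities is $O(\ell\sigma_s/\rho_s)$. Consequently,
\begin{equation}\label{eq:flat}
\text{$\Pp(\hat\theta_s=x)$ varies by a bounded factor on boxes of side $\sigma_s/\ell$ in this region.}
\end{equation}

The following lemma controls the variation of $\partial g$ \emph{relative to its size}. This is what allows polynomially many weak views.

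\begin{lemma}\label{lem:smooth}
Let $\omega_s=\sup\{|\partial g(x)-\partial g(\hat\theta_s)|:|x-\hat\theta_s|\le Ch\sigma_s\}$. Then $\E\omega_s^2\le h^2\ell^C\,\E|\partial g(\hat\theta_s)|^2+\negl$.
\end{lemma}

\begin{proof}
Let $\phi$ be one coordinate of $\partial g$. Cover $\{|x-\theta_s|\le\ell\sigma_s\}$ by disjoint boxes $\mathcal B$ of side $\sigma_s/\ell^2$, and let $2\mathcal B$ be the doubled box. On $2\mathcal B$, Lemma~\ref{lem:local} lets us delete, with negligible error, all views with $|\theta_{s'}-\theta_s|>C\ell\sigma_s$. If $x^0$ is the center of $\mathcal B$, what remains has the form
\[
\frac{\sum_{s'}w_{s'}b_{s'}e^{\langle\beta_{s'},x-x^0\rangle}}{\sum_{s'}w_{s'}e^{\langle\beta_{s'},x-x^0\rangle}},\qquad w_{s'}>0,\quad|b_{s'}|\le1,
\]
where $\beta_{s'j}=N_j(\operatorname{logit}\theta_{s'j}-\operatorname{logit}\theta_{sj})=O(\ell/\sigma_s)$. On the complex polydisc $|x-x^0|\le c\sigma_s/\ell$, all exponents have modulus at most $1/2$. The ratio is therefore analytic and bounded there. By Cauchy's estimates, its Taylor polynomial $p$ of degree $q=\lceil\ell\rceil$ has error at most $C(C/\ell)^q=\negl$ on $2\mathcal B$.

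Let $p^*=\sup_{2\mathcal B}|p|$. Markov's inequality says that a polynomial of degree $q$ bounded by one on $[-1,1]$ has derivative at most $q^2$ there. It gives $|\nabla p|\le C\ell^4p^*/\sigma_s$ on $2\mathcal B$. So for $\hat\theta_s\in\mathcal B$, the oscillation of $\phi$ in the definition of $\omega_s$ is at most $Ch\ell^4p^*+\negl$.

The same gradient bound shows that $|p|\ge p^*/2$ on a sub-box of $2\mathcal B$ of relative side $c/\ell^2$. The lattice of $\hat\theta_s$ has mesh at most $C\sigma_sN^{-1/(2\kappa)}$, so \eqref{eq:flat} gives
\[
\Pp(\hat\theta_s\in\mathcal B)\,(p^*)^2\le\ell^C\,\E[p(\hat\theta_s)^2\,;\,\hat\theta_s\in2\mathcal B].
\]
Sum over the boxes, whose doubles have bounded overlap, and over the coordinates.
\end{proof}

We shall also use this concentration fact.
\begin{itemize}
\item[(F)] Let $v_s\ge0$ be independent and polynomially bounded. Suppose each lies w.o.p.\ in a fixed interval of length $C\ell/\sqrt N$, and $\sum_s\E v_s^2\le\ell^C$. Then w.o.p.\ $\sum_sv_s^2$ is within $N^{-1/3}$ of its mean.
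\end{itemize}
Indeed, after truncation $v_s^2$ has variance at most $C\ell^2N^{-1}\E v_s^2$ and range at most $\ell^C/\sqrt N$, so Bernstein's inequality applies.

\begin{proof}[Proof of Proposition~\ref{prop:order}]
The array $\bar\theta$ is admissible w.o.p., so $\E\|\partial\bar\theta\|^2\le\ell^C$ by (A3) and Lemma~\ref{lem:known}. By \eqref{eq:taylor}, $\sqrt{-\log\mathsf a_t(p,q)}$ is $C\rho_s^{-1/2}$-Lipschitz in $(p,q)$. So (F) applies to the contributions of the views to $-\log\cA_{ab}(t;\bar\theta)$, as well as to $\|\partial\bar\theta\|^2$. Taking $t$ in a grid of mesh $1/N$, we find that w.o.p.
\begin{equation}\label{eq:conc}
\|\partial\bar\theta\|\le\ell^C,\qquad\sup_{t\in[0,1]}\big|\log\cA_{ab}(t;\bar\theta)-\E\log\cA_{ab}(t;\bar\theta)\big|=o(1).
\end{equation}
In particular $D_{ab}(\bar\theta)=I_{ab}+o(1)$, and Lemma~\ref{lem:known} gives the first claim. If $L+R\le N^{1-1/\kappa}$, then w.o.p.\ $\|\bar\theta-\theta\|^2\le C\ell^2(L+R)/N$ is small. Lemma~\ref{lem:compare} gives the second claim.
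\end{proof}

\paragraph{Regular views and central bins.}
Call a view \emph{exceptional} if $|\partial\theta_s|>h^{-5}\sigma_s$ or if it is a layer with $\rho_s>N^{-1/\kappa}$. Call it \emph{regular} otherwise. We have
\begin{equation}\label{eq:spread}
|\partial\theta_s|^2\le C\,\E|\partial\bar\theta_s|^2+C\ell^2\sigma_s^2 ,
\end{equation}
so the set $\cX$ of exceptional views satisfies $|\cX|\le N\ell^Ch^{10}$.

Call a bin \emph{central} if it meets $\{|x-\theta_s|\le2\ell\sigma_s\}$ for some regular $s$. On such a bin, the first of the coordinates $\sqrt{m_sx_j}$ is at most $CN^{1-1/(2\kappa)}$, and the others are within $Ch^{-5}$ of it. With $c_0=1/(5\kappa)$, there are thus at most $N^{1-2c_0}$ central bins for large $N$.

\section{Proof of Theorem~\ref{thm:init}}
W.o.p.\ each community has at least $N/(4\kappa)$ rows and of order $N$ nodes in $\mathcal V_3$, and $\hat\rho_l\asymp\rho_l$ for all $l$. Condition on this, and on the batches. The columns are independent of the $\hat\rho_l$. The entries of column $j$ are independent sums of independent Bernoulli variables, with means at most $Cd_j/N$. Within a family the columns are independent. For one batch, write $y_i=\mu_{z_i}+e_i$ with $\E e_i=0$, and let $H$ be the off-diagonal part of $(\langle e_i,e_{i'}\rangle)$.

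\paragraph{Step 1: noise.}
We claim that w.o.p.
\begin{equation}\label{eq:cut}
\|H\|_{\infty\to1}:=\max_{a,a'\in\{\pm1\}^{\rm rows}}a^\top Ha'\le CN^2 .
\end{equation}
Averaging over a random bipartition of the rows shows that it suffices, up to a factor $4$, to treat $a,a'$ with entries in $\{0,\pm1\}$ and disjoint supports. We treat each family separately. Put $U_j=a^\top(x_j-\E x_j)$, define $U_j'$ likewise, and let $\zeta_j=U_jU_j'/(1+d_j)$. We need $\sum_j\zeta_j\le CN(1+\sqrt v)$. By independence of $U_j$ and $U_j'$, we have $\E\zeta_j=0$, $\E\zeta_j^2\le C\min(1,d_j)^2$ and $\E\zeta_j^4\le C$.

Let $S_j$ be the column sum, $\tau=C_2\log(2+v)$ with $C_2$ large, and $\mathcal O_j=\{S_j\le\tau(1+d_j)\}$. For $k>\tau(1+d_j)$,
\[
\Pp(S_j\ge k)\le(Cd_j/k)^k\le e^{-2k}\min(1,d_j)^2 .
\]
Hence $\Upsilon=\sum_jS_j^21_{\mathcal O_j^c}$ has mean at most $CNve^{-\tau}\le CN$. Its terms are at most $\ell^4$ w.o.p., so $\Upsilon\le CN$ w.o.p. Off $\mathcal O_j$ we have $|\zeta_j|\le CS_j^2$ for all $a,a'$. It also follows that $\sum_j|\E\zeta_j1_{\mathcal O_j}|\le CN$.

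On $\mathcal O_j$ we have $|U_j|,|U_j'|\le C\tau(1+d_j)$. If $d_j\le1$, then $|\zeta_j|\le C\tau^2$. If $d_j>1$, Bernstein's inequality gives $\Pp(|\zeta_j|>y,\mathcal O_j)\le4e^{-cy/\tau}$. In both cases, using Cauchy--Schwarz in the second,
\[
\E[\zeta_j^2e^{c|\zeta_j|/\tau^2};\mathcal O_j]\le C\min(1,d_j)^2 .
\]
For $0\le\lambda\le c/\tau^2$, the centered sum of the $\zeta_j1_{\mathcal O_j}$ therefore has log moment generating function at most $C\lambda^2Nv$. Take $\lambda=c/(1+\sqrt v)$. The sum exceeds $CN(1+\sqrt v)$ with probability at most $e^{-3N}$. A union bound over at most $5^N$ pairs $(a,a')$ proves \eqref{eq:cut}.

Next put
\[
\xi_i=\max_{a,b}\big(2|\langle\mu_a-\mu_b,e_i\rangle|-\tfrac14\|\mu_a-\mu_b\|_2^2\big)_+ .
\]
Since $w_jd_j/N\le1$, the inner product is a linear form in independent Bernoulli variables, with bounded coefficients and variance at most $C\|\mu_a-\mu_b\|_2^2$. Bernstein's inequality gives $\Pp(\xi_i>y)\le Ce^{-cy}$. The $\xi_i$ are independent, so $\sum_i\xi_i\le CN$ w.o.p.

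\paragraph{Step 2: one batch.}
Put $\delta_i=\langle y_i-y_{i+1},y_i-y_{i+2}\rangle-\|e_i\|_2^2$. For every permutation $\varpi$ we have $\sum_i|H_{i\varpi(i)}|\le\|H\|_{\infty\to1}$, as one sees by choosing random signs. Expanding $\delta_i$ and using $\|\mu_a-\mu_b\|_2^2\le C\Gamma_{\max}$ gives $\sum_i|\delta_i|\le C(N\Gamma_{\max}+N^2)$. For feasible $Q$, up to a term not depending on $Q$,
\[
\langle A,Q\rangle=\sum_{i,i'}Q_{ii'}\big\{2\langle\mu_{z_{i'}}-\mu_{z_i},e_i\rangle-\tfrac12\|\mu_{z_i}-\mu_{z_{i'}}\|_2^2\big\}+\langle H,Q\rangle-\sum_iQ_{ii}\delta_i .
\]
Grothendieck's inequality states that $|\langle H,Q\rangle|\le2\max_iQ_{ii}\,\|H\|_{\infty\to1}$ for $Q\succeq0$. Compare the solution $\hat Q$ with the feasible matrix $Q^*$ that averages within true communities. This yields
\[
\sum_{i,i'}\hat Q_{ii'}\|\mu_{z_i}-\mu_{z_{i'}}\|_2^2\le C(N+\Gamma_{\max}).
\]

Call the batch \emph{good} if $\|\mu_a-\mu_b\|_2^2\ge c\Gamma_{ab}/T$ for all $a\ne b$. For a good batch, the mass of $\hat Q$ between different communities is $o(N)$. The eigenvalues of $\hat Q$ lie in $[0,1]$, so
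\[
\|\hat Q-Q^*\|_F^2\le2(K-\langle\hat Q,Q^*\rangle)=o(1).
\]
Distinct rows of $Q^*$ are at squared distance at least $2/N$. By \cite[Lemma 5.3]{LR}, approximate $k$-means misclassifies at most $C\|\hat Q-Q^*\|_F^2$ divided by this squared distance, provided that number is below the smallest community size. So there is a deterministic $\delta\to0$ such that, w.o.p., every good batch gives $\Err\le\delta$. Call a labeling with $\Err\le\delta$ \emph{accurate}.

\paragraph{Step 3: voting.}
A batch is good with probability $1-o(1)$ over its random choice. Indeed, it receives of order $N/T$ nodes of each community of $\mathcal V_3$. Each covariate contributes at most a constant to $\Gamma_{ab}$ and $\Gamma_{\min}/T\to\infty$, so Chebyshev's inequality handles the covariates. By Hoeffding's inequality over rounds, w.o.p.\ at least $90\%$ of all batches are good. The reference labeling then exists, and all accurate labelings are matched consistently with $z$. A node that loses the vote is mis-clustered by at least $0.4T$ accurate labelings of some one round.

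Given the batches, the labelings of a round are independent, and each error set is exchangeable within communities. The probability that a given labeling is accurate and errs on $k$ given nodes is at most $(C\delta)^k$. So $k$ given nodes all fail in a given round with probability at most $p^k$, where $p=2^T(C\delta)^{0.4T}=e^{-\omega(T)}$.

Take $k=\lceil Ne^{-T}/\ell^3\rceil$. Then $\binom Nkp^k\le(e^{T+1}\ell^3p)^k=e^{-\omega(T)k}$, which is negligible because $Tk\ge c\ell$. Each round thus has at most $k-1$ failing nodes. The two runs of the algorithm together have at most $2\lceil\ell^2\rceil(k-1)=o(Ne^{-T})$ errors, and they are matched correctly on $\mathcal V_1$.\qed

\section{Proofs of Proposition~\ref{prop:close} and Theorem~\ref{thm:upper}}
W.o.p.\ each fold has $(1+O(N^{-1/3}))n_a/V$ nodes of community $a$. Condition on such folds and fix $v$. Complete the training nodes with independently generated fictitious nodes to reach sizes $n_a$. Define $\hat\theta$ and $\bar\theta$ from this completed sample, with the true labels.

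Let $\cG_s$ be the event that $|\hat\theta_s-\theta_s|\le\ell\sigma_s$ and that the overall proportion of ones of view $s$ on the training nodes is within a factor two of its mean. These events do not involve $\tilde z$, and they all hold w.o.p.

Put $\epsilon=h^{20}$ and $A_0=3\epsilon N\ell$. By Theorem~\ref{thm:init}, after renaming, $\tilde z$ has at most $\epsilon N$ errors w.o.p. There are at most $e^{2\epsilon N\ell}$ such labelings. By a union bound we may therefore treat $\tilde z$ as \emph{deterministic}, provided that each discarded event involving $\tilde z$ has probability at most $Ce^{-A_0}$. The views are then independent.

Let $x_\beta$ be the lower corner of bin $\beta$, and put $\sigma_\beta^2=(|x_\beta|+1/m_s)/m_s$. On $\cG_s$ we have $|\tilde\theta_s|\asymp\rho_s$, $\sigma_{\beta(s)}\asymp\sigma_s$ and $|x_{\beta(s)}-\tilde\theta_s|\le Ch\sigma_s$. So the operator $\Pi$ that averages an array within bins is bounded for $\|\cdot\|$. We also use that, for a sum $S$ of independent Bernoulli variables, Chernoff's bound gives $\Pp(|\sqrt S-\sqrt{\E S}|>y)\le2e^{-y^2}$, and hence
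\begin{equation}\label{eq:sqrt}
\E\exp\{(\sqrt S-\sqrt{\E S})^2/2\}\le3 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:close}]
\emph{Step 1: few views are misplaced.}
We have $|\E\tilde\theta_s-\theta_s|\le C\epsilon|\partial\theta_s|$. Corresponding entries of $\tilde\theta_s$ and $\hat\theta_s$ share all but a fraction $C/V$ of their terms. Their difference has variance at most $C\sigma_s^2/V$ and coefficients $O(1/m_s)$. For regular $s$, Bernstein's inequality gives $|\tilde\theta_s-\hat\theta_s|\le h\sigma_s$ w.o.p.

Call $s$ \emph{stray} if it is exceptional or this inequality fails. By independence, more than $A_0$ regular views are stray with probability at most $e^{-A_0}$. So the set $\mathcal S$ of stray views has $|\mathcal S|\le N\ell^Ch^{10}$. Put
\[
r_s=(|\tilde\theta_s-\theta_s|+\ell\sigma_s)\,1\{s\in\mathcal S\}.
\]
On $\cG_s$ we have $|\tilde\theta_s-\E\tilde\theta_s|\le C\sigma_sZ_s$, where $Z_s$ is the largest deviation $|\sqrt S-\sqrt{\E S}|$ over the cell counts. By \eqref{eq:sqrt} and a union bound, outside probability $Ce^{-A_0}$ every set $\mathcal U$ of views satisfies $\sum_{s\in\mathcal U}Z_s^2\le C\ell|\mathcal U|+2A_0$. With \eqref{eq:spread}, this shows that $\|r\|$ is small. Also $|\theta_s-x_{\beta(s)}|\le C\ell\sigma_s+r_s$, so
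\begin{equation}\label{eq:base}
|\theta_s-(\Pi\theta)_s|\le C\ell\sigma_s+r_s+(\Pi r)_s .
\end{equation}

\emph{Step 2: bin averages follow the posterior mean.}
Write $\partial\Pi\theta-\partial\bar\theta=(\Pi\partial\bar\theta-\partial\bar\theta)+\Pi\eta$, where $\eta=\partial\theta-\partial\bar\theta$. The array $\partial g(x_{\beta(s)})$ is constant on bins. It differs from $\partial\bar\theta_s$ by at most $\omega_s$ if $s$ is not stray, and by at most $Cr_s$ otherwise, by Lemma~\ref{lem:local}. The first term thus has norm at most $C(\|\omega\|+\|r\|)$. Lemma~\ref{lem:smooth} and (F) show that $\|\omega\|$ is small w.o.p., and this event does not involve $\tilde z$.

For the second term, note that $|\eta_s|\le C\ell\sigma_s$ on $\cG_s$. Noncentral bins contain only stray views, so they contribute at most $C\ell^2|\mathcal S|/N$ to $\|\Pi\eta\|^2$. For the central bins, fix one kind of view and one coordinate of $\eta$. For a function $u$ on bins that vanishes off the central bins and has $|u|\le C\ell$, put
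\[
\psi_s(u)=1_{\cG_s}\{2u_{\beta(s)}\eta_s/\sigma_{\beta(s)}-u_{\beta(s)}^2\}.
\]
Maximizing bin by bin shows that the contribution to $N\|\Pi\eta\|^2$ is at most $C\sup_u\sum_s\psi_s(u)$.

The statistic $\hat\theta_s$ is sufficient for the completed sample, and $\beta(s)$ is the same function of that sample for every $s$. Bayes' formula therefore gives $\sum_s\E[u_{\beta(s)}\eta_s/\sigma_{\beta(s)}]=0$. Hence
\[
\sum_s\E\psi_s=-\sum_s\E[1_{\cG_s}u_{\beta(s)}^2]+\negl,\qquad|\psi_s|\le C\ell^2,\qquad\psi_s^2\le C\ell^21_{\cG_s}u_{\beta(s)}^2 .
\]
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E\exp(c\ell^{-2}\sum_s\psi_s)\le2$. Rounding the maximizer $u$ to a grid of mesh $N^{-\kappa}$ loses at most a constant, and the grid has $\exp(C\ell N^{1-2c_0})$ points. Outside probability $Ce^{-A_0}$, the supremum is thus at most $C\ell^2(\ell N^{1-2c_0}+A_0)$, a small multiple of $N$. We conclude that
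\begin{equation}\label{eq:pi}
\|\partial\Pi\theta-\partial\bar\theta\|\text{ is small},\qquad\|\partial\Pi\theta\|\le\ell^C .
\end{equation}

\emph{Step 3: the held-out estimate.}
Condition on the completed training sample. Before clipping, each entry of $\check\theta$ in bin $\beta$ averages at least $c|\beta|m_s/V^2$ independent Bernoulli variables, where $|\beta|$ is the number of views in the bin. Its mean $\theta^\circ$ is a convex combination of entries of $\Pi\theta$, with $|\theta_s^\circ-(\Pi\theta)_s|\le C\epsilon V|(\partial\Pi\theta)_s|$. On the events $\cG_s$, this mean lies in the clipping interval and $\check\theta$ is admissible.

Clipping only reduces $|\sqrt{\check\theta}-\sqrt{\theta^\circ}|$. At most $N^{1-2c_0}+|\mathcal S|$ bins are occupied. By \eqref{eq:sqrt}, outside probability $e^{-A_0}$,
\[
\|\check\theta-\theta^\circ\|^2\le CV^2(N^{1-2c_0}+|\mathcal S|+A_0)/N\le\ell^Ch^4 .
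\]
So $\|\check\theta-\Pi\theta\|$ is small. With \eqref{eq:base}, \eqref{eq:pi} and $|\bar\theta_s-\theta_s|\le C\ell\sigma_s$, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on everything not involving $\cF_v$, and assume \eqref{eq:conc} and the conclusions of Steps 1--3. Fix $a\ne b$. Let $t$ attain $D_{ab}=D_{ab}(\bar\theta)$, and put $\zeta=t+iu$.

Consider a node of $\cF_v$ with true label $a$. Index its observations by $j$. Let $y_j$ be their true means, and $p_j,q_j$ the means that the algorithm uses for labels $a,b$. The log-likelihood ratio $\mathcal L$ computed by the algorithm satisfies
\[
\E e^{\zeta\mathcal L}=\prod_j\{\mathsf a_\zeta(p_j,q_j)+(y_j-p_j)\chi_j\},\qquad\chi_j=\Big(\frac{q_j}{p_j}\Big)^\zeta-\Big(\frac{1-q_j}{1-p_j}\Big)^\zeta,
\]
and $|\chi_j|\le C|\zeta|\,|\partial\check\theta_s|/\rho_s$ for an observation in view $s$.

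Divide the observations into blocks by bin and, for edges, by the label $\tilde z$ of the other endpoint. Then $p_j,q_j,\chi_j$ are constant on blocks. Let $y_j^\circ$ be the block average of $y_j$. For $x\in[0,1]$, let $\Xi_x(\zeta)$ be the product above with $y_j$ replaced by $y_j^\circ+x(y_j-y_j^\circ)$.

Within a block of size $n$, the factors are $f_j=f+xb_j$, with $b_j=(y_j-y_j^\circ)\chi_j$ summing to zero. Therefore
\[
\frac d{dx}\prod_jf_j=-\frac x{2n}\sum_{j,k}(b_j-b_k)^2\prod_{j'\ne j,k}f_{j'} .
\]
Each factor is bounded in modulus by its value at $\zeta=t$, which is at least $c$. Also $\Xi_x(t)\le\Xi_0(t)$, by the inequality of arithmetic and geometric means. Hence
\[
|\Xi_1(\zeta)-\Xi_0(\zeta)|\le C\,\Xi_0(t)\sum_j|b_j|^2 .
\]
The average $y_j^\circ$ is within $C\epsilon|(\partial\Pi\theta)_s|$ of the corresponding entry of $(\Pi\theta)_s$. By \eqref{eq:base}, $|y_j-y_j^\circ|\le C\ell\sigma_s+r_s'$ with $\|r'\|$ small, except for the fraction $C\epsilon$ of edges whose other endpoint is mislabeled. For those edges it is at most $C\rho_s$. Thus
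\[
\sum_j|b_j|^2\le C|\zeta|^2\{(\ell^2/N+\epsilon)\|\partial\check\theta\|^2+\|r'\|^2\},
\]
a small multiple of $|\zeta|^2$. By Cauchy--Schwarz,
\[
\sum_j|y_j^\circ-p_j||\chi_j|\le C|\zeta|\,\|\partial\check\theta\|\,(\|\check\theta-\Pi\theta\|+\epsilon\|\partial\Pi\theta\|),
\]
a small multiple of $|\zeta|$. Now \eqref{eq:tele} compares $\Xi_0$ with the transform of $\check\theta$, and Lemma~\ref{lem:compare} compares that with the transform of $\bar\theta$. We obtain
\begin{equation}\label{eq:mgf}
|\E e^{\zeta\mathcal L}-\cA_{ab}(\zeta;\bar\theta)|\le Ch^c|\zeta|^3e^{-D_{ab}} .
\end{equation}

By Laplace inversion, the probability that the score of $b$ exceeds that of $a$ equals
\[
\frac1{2\pi}\int_{\mathbb R}(\hat\pi_b/\hat\pi_a)^\zeta\,\E e^{\zeta\mathcal L}\,e^{\zeta^2/\ell^2}\,\frac{du}\zeta .
\]
Let $\mathsf p_{ab}$ be the same probability for data drawn from $P_a^{\bar\theta}$ and scored with $\bar\theta$, $\pi$ and the same Gaussian noise. By \eqref{eq:mgf}, and since $|\hat\pi-\pi|$ is small, the two probabilities differ by a small multiple of $e^{-D_{ab}}$. By Lemma~\ref{lem:known}, this is $o(e_{ab}(\bar\theta))$.

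At a data point with $x=|\log(\pi_aP_a^{\bar\theta}/\pi_bP_b^{\bar\theta})|$, the noise multiplies the smaller of the two weights by $1+(e^x-1)\Phi(-x\ell/\sqrt2)\le1+C/\ell$. So
\[
\pi_a\mathsf p_{ab}+\pi_b\mathsf p_{ba}\le(1+C/\ell)\,e_{ab}(\bar\theta).
\]
Sum over pairs and use Lemma~\ref{lem:known}. The conditional expected error fraction in the fold is at most $(1+o(1))\cE(\bar\theta)$. Take expectations and average over the folds. W.o.p.\ all the initial labelings are accurate, so the final matching uses one common renaming.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: reduction to one node.}
We turn $\hat z$ into a rule for guessing $z_i$ from the data and the other labels. For each renaming of the communities, count the agreements of $\hat z$ with $z$ on the nodes other than $i$, and add an independent uniform variable on $[0,\sqrt N]$. Apply the best renaming to $\hat z_i$.

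W.o.p.\ the community sizes are within $\ell\sqrt N$ of $N\pi_a$. If $\Err(\hat z)\le1/(8\kappa)$, the chosen renaming is then the optimal one for every $i$. Otherwise, including node $i$ in the counts changes the choice with probability at most $C/\sqrt N$, and the resulting choice has error at most $\Err(\hat z)+N^{-1/2}$. The average error of these rules is thus at most $(1+CN^{-1/2})\E\Err(\hat z)+\negl$.

Put $U=\lceil N^{1-c_0}\rceil$. We also reveal extra labeled nodes, so that the nodes other than $i$ have community sizes $n+u$ for some $u\in\{U,\dots,2U\}^K$. This can only help. It remains to bound the Bayes error of this problem under some prior on reorderings.

\paragraph{Step 2: the prior.}
Let $G=\lceil1/h\rceil$. Move fewer than $G$ regular views of each kind into $\cX$, so that the remaining number is divisible by $G$. Divide the remaining views of each kind into $G$ groups of equal size. The prior fixes the views in $\cX$ and permutes each group uniformly and independently. We choose the groups at random and later fix a good choice.

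For sizes $n+u$, let $f_s$ be the law of the data of view $s$, and $\bar f$ its average over the remaining views of the same kind. Let $P_\gamma^u$ be the law of the data of group $\gamma$ under the prior, and put
\[
\mathcal K(u)=\sum_\gamma\KL(P_\gamma^u\,\|\,\bar f^{\otimes|\gamma|}).
\]
Apply the chain rule along the positions in a group. By convexity, each term only increases if we condition on the identities of the earlier views. When $k$ positions are left, the conditional law is the average of $f_s$ over a uniformly random $k$-subset of the list. Its expected $\chi^2$-divergence from $\bar f$ is at most
\[
\frac1k\sum_x\frac{\sum_sf_s(x)^2}{\sum_sf_s(x)}\le\frac1k\sum_x\max_sf_s(x).
\]
To bound the last sum, pass to frequency vectors. The parts of the $f_s$ outside $|x-\theta_s|\le\ell\sigma_s$ are negligible. By \eqref{eq:flat}, the other parts contribute at most $C$ on each central bin. Summing over $k$ and $\gamma$ gives $\E\mathcal K(u)\le CG\ell N^{1-2c_0}$.

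The increments $\mathcal K(u+e_a)-\mathcal K(u)$ are nonnegative and telescope. For $u$ uniform on $\{U,\dots,2U-1\}^K$, it follows that
\begin{equation}\label{eq:incr}
\E\sum_a\{\mathcal K(u+e_a)-\mathcal K(u)\}\le CG\ell N^{-c_0}.
\end{equation}

\paragraph{Step 3: the parameters seen by the new node.}
Let $\hat\theta_s^+$ be the frequency vector at sizes $n+u$, and $\hat\theta_s$ that of a subsample of sizes $n$. Let $g^+$ and $g^-$ be the posterior means for these two sizes, built from the views outside $\cX$. Put $\vartheta_s=g^+(\hat\theta_s^+)$ for $s\notin\cX$ and $\vartheta_s=\theta_s$ for $s\in\cX$. We show that $\vartheta$ and $\bar\theta$ are close w.o.p. Both are w.o.p.\ within $C\ell\sigma_s$ of $\theta_s$, and $\ell^2|\cX|/N$ is small. By (F), it suffices to show that $\E\|\partial\vartheta-\partial\bar\theta\|^2$ is small when restricted to $s\notin\cX$. Norms in this step are so restricted.

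Let $p(x)$ be the weight of $\cX$ in $g(x)$. By Lemma~\ref{lem:local}, w.o.p.\ $|g(\hat\theta_s)-g^-(\hat\theta_s)|\le C\ell\sigma_sp(\hat\theta_s)+\negl$. By Bayes' formula, $\sum_s\E p(\hat\theta_s)\le|\cX|$. So $\E\|\bar\theta-g^-(\hat\theta)\|^2$ is small.

When $s$ is drawn uniformly from the remaining views of one kind, $g^-(\hat\theta_s)$ is the conditional mean of $g^+(\hat\theta_s^+)$ given $\hat\theta_s$. It is therefore the best predictor, coordinate by coordinate, for the weight $1/|g^-(\hat\theta_s)|$. This weight is comparable to $1/\rho_s$ w.o.p., and is always polynomially bounded. Also $|\hat\theta_s^+-\hat\theta_s|\le h\sigma_s$ w.o.p., by Bernstein's inequality. Lemma~\ref{lem:smooth} for $g^+$ gives
\[
\E\|\partial\vartheta-\partial g^-(\hat\theta)\|^2\le C\,\E\|\partial\vartheta-\partial g^+(\hat\theta)\|^2+\negl\le h^2\ell^C\,\E\|\partial\vartheta\|^2+\negl .
\]
Since $\E\|\partial g^-(\hat\theta)\|^2\le\ell^C$, the triangle inequality gives $\E\|\partial\vartheta\|^2\le\ell^C$. So the left side is small, as required. By Lemma~\ref{lem:compare}, with sizes $n+u$ for $\vartheta$,
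\begin{equation}\label{eq:same}
\E\,\cE(\vartheta)=(1+o(1))\cE^*+\negl .
\end{equation}

Put $\delta_s=\E|\partial\vartheta_s|^2/(N\sigma_s^2)$ for $s\notin\cX$. Then $\delta_s\le Ch^{-10}/N$ and $\sum_s\delta_s\le\ell^C$. Two given views share a group with probability at most $1/G$, so $\sum_\gamma(\sum_{s\in\gamma}\delta_s)^2$ has mean $o(1)$. By Markov's inequality, we can fix $u$ and the groups so that this sum is $o(1)$ and the sum in \eqref{eq:incr} is at most $N^{-c}$. By (F), w.o.p.\ each group then contributes at most $1$ to $\|\partial\vartheta\|^2$.

\paragraph{Step 4: comparison within a group.}
Let $P_{a\gamma}$ be the joint law, in group $\gamma$, of the labeled data and the data of a new node with label $a$. Let $\check P_{a\gamma}$ have the same labeled data, but draw the new node's observations independently, with parameters $g^+(\hat\theta^+)$ at each position. We claim that these laws are within $\eta=N^{-c}$ in total variation.

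By the chain rule and Pinsker's inequality, the bound on the increments lets us replace the conditional law of the new node by the one under $\bar f^{\otimes|\gamma|}$. That law is a product, over positions, of posterior predictive laws. For a covariate, the predictive law is already the required Bernoulli law.

For a layer, the predictive law is a mixture of products. By Lemma~\ref{lem:local}, w.o.p.\ we may restrict the posterior, at negligible cost, to a ball of radius $C\ell\sigma_s$. Let $p$ be the vector of the new node's edge probabilities under the restricted posterior, let $\bar p$ be its mean, and put $b_j=(p_j-\bar p_j)/\sqrt{\bar p_j(1-\bar p_j)}$. Then $\E b=0$ and $\|b\|_2^2\le C\ell^2/N$. With $b'$ an independent copy, the $\chi^2$-divergence of the mixture from the product law with mean $\bar p$ is
\[
\E\prod_j(1+b_jb_j')-1\le\E e^{\langle b,b'\rangle}-1\le C\ell^4/N^2 .
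\]
Squared Hellinger distance is subadditive and $L\le N^{2-1/\kappa}$, so the claim follows.

\paragraph{Step 5: conclusion.}
Let $P_a$ and $\check P_a$ be the products of these laws over the groups, together with the known laws of the views in $\cX$. For finite measures $\mu_1,\dots,\mu_K$, define
\[
\mathsf B(\mu)=\sum_x\Big\{\sum_a\pi_a\mu_a(x)-\max_a\pi_a\mu_a(x)\Big\}.
\]
The Bayes error to be bounded is $\mathsf B(P)$. Since $\cE$ is invariant under reordering, $\mathsf B(\check P)=\E\,\cE(\vartheta)$. The functional $\mathsf B$ is nondecreasing in each $\mu_a$. Subtracting a measure $\nu$ from $\mu_a$ lowers it by at most $\sum_{b\ne a}\sum_x\min(\nu,\mu_b)$.

Starting from $\check P$, replace the factors $\check P_{a\gamma}$ by $\min(\check P_{a\gamma},P_{a\gamma})$ one at a time. The final measures are dominated by the $P_a$. At each step, $\nu$ is at most the product of a measure of mass $\eta$ on group $\gamma$ and the other factors of $\check P_a$. Let $t$ attain $I_{ab}$; by Lemma~\ref{lem:known}, $t$ is bounded away from $0$ and $1$. Use $\min(\nu,\mu_b)\le\nu^{1-t}\check P_b^t$, and H\"older's inequality on group $\gamma$. This gives
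\[
\sum_x\min(\nu,\mu_b)\le\eta^{1-t}\,\E\cA_{ab}(t;\vartheta\text{ without group }\gamma)\le CN^{-c}e^{-I}+\negl .
\]
The last bound follows from \eqref{eq:conc}, Lemma~\ref{lem:compare} and the end of Step 3. There are at most $2KG=N^{o(1)}$ steps. By Proposition~\ref{prop:order}, the total loss is $o(\cE^*)+\negl$. With \eqref{eq:same}, we get $\mathsf B(P)\ge(1-o(1))\cE^*-\negl$.

The risk averaged over the prior satisfies the stated bound, so some reordering does. An invariant estimator has the same risk under all reorderings.\qed

\section{Proof of Corollary~\ref{cor}}
The array $\bar\theta$ has the same form as $\theta$, with the posterior means $\bar u_r,\bar w_l$ in place of $u_r,w_l$. Expand the log-likelihood of a view around the value zero of its parameter $u$ (or $w$). W.o.p., uniformly over the bounded range, it equals $u\xi-u^2/2+O(N^{-c})$ plus a term free of $u$. Here $\xi$ is the standardized score, a sum of independent terms of size $O(N^{-c})$, with mean $u_r+O(N^{-c})$ (or $w_l+O(N^{-c})$) and variance $1+O(N^{-c})$.

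So the posterior mean is within $O(N^{-c})$ of $\E(U\mid U+Z=\xi)$. This function of $\xi$ is bounded and Lipschitz, since its derivative is a posterior variance. The Berry--Esseen theorem gives
\[
\E\sum_r\bar u_r^2=R\{\mathcal J(F_u)+O(N^{-c})\},\qquad\E\sum_l\bar w_l^2=L\{\mathcal J(F_w)+O(N^{-c})\}.
\]
Every pair $p,q$ in the transform has $|p-q|\le N^{-c}p$. By \eqref{eq:taylor}, uniformly for $|\zeta|\le1/h$ with real part in $[0,1]$,
\[
\log\cA_{12}(\zeta;\bar\theta)=-\frac{2\zeta(1-\zeta)}N\Big(\sum_r\bar u_r^2+2\sum_l\bar w_l^2\Big)+O(N^{-c}).
\]
Hence $I=\mathcal I/2+o(1)$, and (A1)--(A3) hold for a suitable $\kappa$. By (F), the right side is w.o.p.\ $-2\zeta(1-\zeta)\mathcal I+O(N^{-c})$. The main term is the log transform of the pair $\mathcal N(\pm\sqrt{\mathcal I},1)$, whose Bayes error is $\Phi(-\sqrt{\mathcal I})$.

Apply \eqref{eq:inv} at $t=1/2$ to both pairs. The range $|\zeta|>1/h$ contributes $O(he^{-\mathcal I/2})$. So w.o.p.\ $\cE(\bar\theta)=(1+o(1))\Phi(-\sqrt{\mathcal I})$, and taking expectations proves the formula. The last condition of the corollary implies (A4), through the first term of $\Gamma_{12}$.\qed

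\end{document}
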